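\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

\title{Sharp small ball inequalities under quadratic-form positivity\\ and the Konyagin--Shteinikov problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let \(X,Y\) be real random variables whose joint law is symmetric and has a non-negative quadratic form. We find the best constant in \(\PP(\abs{X-Y}\le\ell)\le K\,\PP(\abs{X-Y}\le1)\) for every \(\ell>1\), and in \(\PP(\abs{X+Y}\le\ell)\le K\,\PP(\abs{X-Y}\le1)\) for every \(\ell>0\). Both constants are explicit and are always larger than those for i.i.d.\ variables. In particular, the constant \(3\) in the 123 theorem of Alon and Yuster becomes \(5\). The same formulas solve, for every ratio of lengths, the problem of Konyagin and Shteinikov on integrals of non-negative positive definite functions on the line, and its version for translated intervals.
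\end{abstract}

\section{Introduction}

For i.i.d.\ real random variables \(X\) and \(Y\), the laws of \(X+Y\) and \(X-Y\) obey several distribution-free inequalities. One of them is \(\E\abs{X-Y}^r\le\E\abs{X+Y}^r\) for \(0<r\le2\); see \citet{BLRS1994}. Others concern small balls. \citet{AlonYuster1995} proved that
\begin{equation}\label{eq:AY}
   \PP(\abs{X-Y}\le\ell)\le(2\lceil\ell\rceil-1)\,\PP(\abs{X-Y}\le1),\qquad \ell>1.
\end{equation}
The case \(\ell=2\) is their 123 theorem. \citet{SSW2007} for \(\ell=1\), and \citet{DongLiLi2015} in general, proved that
\begin{equation}\label{eq:DLL}
   \PP(\abs{X+Y}\le\ell)\le\lceil2\ell\rceil\,\PP(\abs{X-Y}\le1),\qquad \ell>0.
\end{equation}
Both constants are optimal. See \citet{LiMadiman2019} for extensions to groups.

\citet{Pang2026} showed that the moment inequality holds, with the same constant, for symmetric mass functions and densities with a non-negative quadratic form. We ask what happens to \eqref{eq:AY} and \eqref{eq:DLL} in this class.

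This question leads to an extremal problem of Fourier analysis. Define
\begin{equation}\label{eq:GC}
   G(\ell)=\sup_f\frac{\int_{-\ell}^{\ell}f(x)\dd x}{\int_{-1}^{1}f(x)\dd x},
   \qquad
   C(\ell)=\sup_f\,\sup_{a\in\R}\frac{\int_{a-\ell}^{a+\ell}f(x)\dd x}{\int_{-1}^{1}f(x)\dd x},
\end{equation}
where \(f\not\equiv0\) runs over the continuous, non-negative, positive definite functions on \(\R\). Konyagin and Shteinikov asked about \(G(2)\) in connection with number theory, and \citet{Gorbachev2015} proved \(G(2)\le\pi^2\). \citet{EGR2017} posed the problem for all \(\ell\) and proved, for \(\ell>1\), that
\begin{equation}\label{eq:EGR}
   2\lceil\ell\rceil-1\le G(\ell)\le C(\ell)\le
   \frac{(\lfloor2\ell\rfloor+1)(\lfloor2\ell\rfloor+2)}{2(\lfloor2\ell\rfloor+1-\ell)}.
\end{equation}
This determines the right limits at the integers and gives \(3\le G(2)\le5\). The translated problem and the upper bound go back to \citet{Logan1988}, who also showed that the constant \(3\) in the majorant principle for exponential sums is optimal; see \citet[Chapter 7]{Montgomery1994} and \citet{GaalRevesz2022}. We know Logan's work through later accounts, and we claim no novelty for the values of \(C(\ell)\) with \(2\ell\in\Z\). \citet{GaalRevesz2022} proved a duality theorem for such problems, and \citet{GorbachevTikhonov2019} gave bounds in higher dimensions.

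We solve the probabilistic and the analytic problem for all \(\ell\). For real \(T\ge2\) and \(n\in\Z\), put
\begin{equation}\label{eq:theta}
   w_T(n)=\prod_{j=1}^{\infty}
   \Bigl(1-\frac{n^2}{\lfloor jT\rfloor^2}\Bigr)\Bigl(1-\frac{n^2}{\lceil jT\rceil^2}\Bigr),
   \qquad
   \vartheta(T)=\sum_{n\in\Z}w_T(n).
\end{equation}
The function \(\vartheta\) is continuous and strictly increasing, and \(\vartheta(T)=T\) for integer \(T\). At rational points it is given by the finite formula \eqref{eq:finite} below. We prove that
\[
   G(\ell)=2\vartheta(\ell+1)-1\quad(\ell>1),
   \qquad
   C(\ell)=\vartheta(2\ell+2)-1\quad(\ell>0),
\]
and that these two numbers are the best constants in \eqref{eq:AY} and \eqref{eq:DLL}, respectively, under quadratic-form positivity. For example, \(G(2)=5\) and \(G(3/2)=2\sqrt5-1\).

The function \(\vartheta\) is known from problems on the circle. Its reciprocal is the value of the Tur\'an and Delsarte problems for the arc \([-1/T,1/T]\) of \(\R/\Z\), found through the work of \citet{Stechkin1972}, \citet{GorbachevManoshina2004}, \citet{IvanovRudomazina2005} and \citet{Ivanov2006}. At rational points it is the Lov\'asz number of a power of a cycle, computed by \citet{BPT2013}. Lemmas \ref{lem:circle} and \ref{lem:continuity} belong essentially to that theory. We prove them in full because we need the shape of the extremizers. The new step is Lemma \ref{lem:transfer}, which passes from a circle of length \(L+2\) to an interval of length \(L\) on the line without loss.

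\section{Model}

A pair \((X,Y)\) of real random variables is called \emph{quadratic-form positive} if it has the same law as \((Y,X)\) and
\begin{equation}\label{eq:positive}
   \E\{u(X)u(Y)\}\ge0
   \qquad\text{for every bounded Borel }u:\R\to\R.
\end{equation}
For discrete laws and for laws with a density, a truncation argument shows that this is the same as the two models of \citet{Pang2026}. The condition is also called positive definite dependence; see \citet{Shaked1979}.

We use two constructions. First, let \((X,Y)\) be quadratic-form positive, let \(\xi,\xi'\) be i.i.d.\ and independent of \((X,Y)\), and let \(\phi\) be Borel. Then
\begin{equation}\label{eq:noise}
   \bigl(\phi(X,\xi),\phi(Y,\xi')\bigr)
\end{equation}
is quadratic-form positive. This follows from \eqref{eq:positive} applied to \(x\mapsto\E u(\phi(x,\xi))\).

Second, let \(f:\Z\to[0,\infty)\) be positive definite with \(f(0)>0\), let \(\delta>0\), and let \(J\) be a positive integer. With a normalizing constant \(Z_J\), the law
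\begin{equation}\label{eq:toeplitz}
   \PP(X=j\delta,\,Y=k\delta)=\frac{f(j-k)}{Z_J},\qquad 1\le j,k\le J,
\end{equation}
is quadratic-form positive. For each \(n\in\Z\) it satisfies
\begin{equation}\label{eq:toeplitz-limit}
   \frac{Z_J}{J}\,\PP(X-Y=n\delta)=\Bigl(1-\frac{\abs n}{J}\Bigr)_+f(n)\longrightarrow f(n)
   \qquad(J\to\infty).
\end{equation}

\section{Lemmas}

No integer lies strictly between \(\lfloor jT\rfloor\) and \(\lceil jT\rceil\). Hence each pair of factors in \eqref{eq:theta} has a non-negative product, and \(w_T(n)\ge0\) for all \(n\in\Z\). Also \(w_T(0)=1\).

\begin{lemma}\label{lem:circle}
Let \(T=N/q\ge2\), where \(N\) and \(q\) are coprime positive integers. Choose an integer \(m\) with \(mq\equiv1\pmod N\), and put
\[
   c_0=1,\qquad c_k=\prod_{j=1}^{k}\frac{\sin(\pi(jm-2)/N)}{\sin(\pi jm/N)},\qquad 1\le k<q.
\]
\begin{enumerate}
\item[(a)] All \(c_k\) are positive, and
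\begin{equation}\label{eq:finite}
   \vartheta(T)=\frac{N\sum_{k=0}^{q-1}c_k}{\sum_{k=0}^{q-1}(2q-1-2k)c_k}.
\end{equation}
\item[(b)] The even continuous function \(p_T(x)=\sum_{n\in\Z}w_T(n)e^{2\pi\ii nx/T}\) is non-increasing on \([0,1]\) and vanishes on \([1,T-1]\).
\item[(c)] There is an even \(N\)-periodic positive definite sequence \(\rho:\Z\to[0,\infty)\) such that
\[
   \rho(0)=1,\qquad \rho(n)=0\quad(0<\abs n<q),\qquad \sum_{n=q}^{N-q}\rho(n)=\vartheta(T)-1.
\]
Exactly \(2q-1\) of its \(N\) discrete Fourier coefficients are non-zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(\omega=e^{2\pi\ii m/N}\). This is a primitive \(N\)-th root of unity, and \(\omega^q=e^{2\pi\ii/N}\). Define
\[
   P(t)=\prod_{j=1}^{q-1}\Bigl(2\cos t-2\cos\frac{2\pi jm}{N}\Bigr)=\sum_{\abs s<q}b_se^{\ii st}.
\]
Then \(b_{-s}=b_s\) and \(P(0)>0\).

We first compute the coefficients. The polynomial
\[
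   Q(z)=\prod_{\abs j<q}(1-\omega^jz)=(1-z)\sum_{\abs s<q}b_sz^{s+q-1}
\]
satisfies \((1-\omega^{1-q}z)Q(\omega z)=(1-\omega^qz)Q(z)\). Write \(Q(z)=\sum_k\gamma_kz^k\) and compare coefficients, as in the proof of the Gaussian binomial theorem. This gives \(\gamma_0=1\) and
\[
   \gamma_k=\frac{\omega^{k-q}-\omega^q}{\omega^k-1}\,\gamma_{k-1}
   =\frac{\sin(\pi(km-2)/N)}{\sin(\pi km/N)}\,\gamma_{k-1},\qquad 1\le k<q.
\]
Thus \(\gamma_k=c_k\) for \(k<q\), and
\begin{equation}\label{eq:b}
   b_s=c_0+\dots+c_{q-1-\abs s},\qquad \abs s<q.
\end{equation}
The ratio of sines depends only on the residue of \(km\) modulo \(N\). For \(1\le k<q\), this residue is not \(0\), \(1\) or \(2\), because \(k\not\equiv0,q,2q\pmod N\). It therefore lies in \(\{3,\dots,N-1\}\), where both sines are positive. Hence \(c_k>0\), and \(b_0>b_1>\dots>b_{q-1}>0\).

Next we locate the zeros. For \(1\le j<q\), let \(r_j\) be the remainder of \(jN\) on division by \(q\). The numbers \(r_j\) are a permutation of \(1,\dots,q-1\). From \(q\lfloor jT\rfloor=jN-r_j\) we get
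\[
   \lfloor jT\rfloor\equiv-r_jm,\qquad \lceil jT\rceil\equiv(q-r_j)m\pmod N.
\]
So these \(2q-2\) integers, all in \((0,N)\), represent each of the distinct residues \(\pm m,\dots,\pm(q-1)m\) once. Replacing \(j\) by \(j+q\) adds \(N\) to both integers. If \(q\) divides \(j\), both are equal to the same multiple of \(N\). It follows that the zeros of
\[
   W(z)=\frac{P(2\pi z/N)}{P(0)}\Bigl(\frac{\sin(\pi z/N)}{\pi z/N}\Bigr)^2,
\]
counted with multiplicity, are \(\pm\lfloor jT\rfloor\) and \(\pm\lceil jT\rceil\) for \(j\ge1\). The function \(W\) is even and entire of exponential type, and \(W(0)=1\). By Hadamard's factorization theorem, \(W(n)=w_T(n)\) for \(n\in\Z\). In particular,
\begin{equation}\label{eq:Ppositive}
   P(2\pi n/N)\ge0,\qquad n\in\Z.
\end{equation}

Consider the \(T\)-periodic function given on \([-T/2,T/2]\) by
\[
   x\longmapsto\frac{N}{P(0)}\sum_{\abs s<q}b_s\,(1-\abs{qx-s})_+.
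\]
Its \(n\)-th Fourier coefficient is \(W(n)\), and these coefficients are summable. So this function is \(p_T\). Since \(b_s\) decreases in \(\abs s\), this proves (b). At \(x=0\) we obtain \(\vartheta(T)=Nb_0/P(0)\). By \eqref{eq:b}, this is \eqref{eq:finite}.

Finally, define
\[
   \rho(n)=\frac{P(2\pi mn/N)}{P(0)}=\frac1{P(0)}\sum_{\abs s<q}b_s\omega^{sn}.
\]
This sequence is non-negative by \eqref{eq:Ppositive}. It is a combination of \(2q-1\) distinct characters with positive coefficients, so it is positive definite. It vanishes for \(0<\abs n<q\) by the definition of \(P\). Its sum over a period is \(Nb_0/P(0)=\vartheta(T)\). This proves (c).
\end{proof}

For \(q=1\), formula \eqref{eq:finite} gives \(\vartheta(N)=N\). For \(q=2\) and odd \(N\ge5\), it gives \(\vartheta(N/2)=N\cos(\pi/N)/(1+\cos(\pi/N))\). In particular, \(\vartheta(5/2)=\sqrt5\).

\begin{lemma}\label{lem:continuity}
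The function \(\vartheta\) is finite, continuous and strictly increasing on \([2,\infty)\).
\end{lemma}

\begin{proof}
We work on \(\R/\Z\) and write \(A_T\) for the closed arc \([1/T,1-1/T]\). For rational \(T=N/q\), with \(\rho\) as in Lemma \ref{lem:circle}, put
\[
   g_T(x)=p_T(Tx),\qquad \nu_T=\sum_{n=q}^{N-q}\rho(n)\delta_{n/N},\qquad \mu_T=\delta_0+\nu_T.
\]
Then \(g_T\) is a probability density vanishing on \(A_T\), while \(\nu_T\) is supported in \(A_T\). The Fourier coefficients of \(\mu_T\) are non-negative, and \(\widehat\mu_T(0)=\vartheta(T)\). For rational \(T\le U\) we have \(A_T\subseteq A_U\), and so
\begin{equation}\label{eq:weak}
   \vartheta(U)=g_U(0)=\int g_U\dd\mu_T=\sum_{n\in\Z}w_U(n)\widehat\mu_T(n)\ge\vartheta(T).
\end{equation}
Thus \(\vartheta\) is non-decreasing on the rationals.

Fix a real \(T>2\). Let \(\vartheta^-\le\vartheta^+\) be the left and right limits of \(\vartheta\) at \(T\) along the rationals. Take rationals \(T_k<T\) increasing to \(T\). For each \(j\), the integers \(\lfloor jT_k\rfloor\) and \(\lceil jT_k\rceil\) are eventually constant in \(k\), and they are at least \(2j\). Hence \(w_{T_k}(n)\) converges to a limit \(w(n)\ge0\), with \(w(0)=1\). If \(T\) is irrational, then \(w=w_T\). By Fatou's lemma, \(\sum_nw(n)\le\vartheta^-\). Therefore
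\[
   g(x)=\sum_{n\in\Z}w(n)e^{2\pi\ii nx}
\]
is continuous, and \(g(0)\le\vartheta^-\). The probability measures \(g_{T_k}(x)\dd x\) converge weakly to \(g(x)\dd x\). So \(g\) vanishes in the interior of \(A_T\), and by continuity on all of \(A_T\).

Now take rationals \(U_k>T\) decreasing to \(T\). A subsequence of \(\nu_{U_k}\) converges weakly to a measure \(\nu\) supported in \(A_T\). The measure \(\mu=\delta_0+\nu\) has mass \(\vartheta^+\) and non-negative Fourier coefficients. Consequently,
\[
   \vartheta^-\ge g(0)=\int g\dd\mu=\sum_{n\in\Z}w(n)\widehat\mu(n)\ge\vartheta^+.
\]
Thus \(\vartheta^-=g(0)=\vartheta^+\). This common value is \(\vartheta(T)\): by monotonicity if \(T\) is rational, and because \(w=w_T\) otherwise. At \(T=2\), the same argument with \(g=g_2\) gives \(\vartheta^+=\vartheta(2)\). So \(\vartheta\) is finite, continuous and non-decreasing.

Suppose that \(\vartheta\) is constant on a non-degenerate interval. Choose rationals \(T=N/q<U\) in it, with \(N/q\) in lowest terms, such that \((2q-1)/N=2/T-1/N>2/U\). Equality in \eqref{eq:weak} forces \(w_U(n)=0\) for every \(n\ne0\) with \(\widehat\mu_T(n)>0\). These integers have density \((2q-1)/N\), whereas the zeros of \(w_U\) have density at most \(2/U\). This is a contradiction.
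\end{proof}

The next lemma cuts each sine wave of the circle to half of the circle. We write \(\check v(x)=v(-x)\). The function \(v_1*\check v_1\) below is the kernel of \citet{Bohman1960}.

\begin{lemma}\label{lem:transfer}
Let \(T\ge2\) be rational and let \(R=T/2\). For \(n\ge1\), put
\[
   v_n(x)=\sqrt{2/R}\,\sin(\pi nx/R)\,\mathbf 1_{[0,R]}(x),
\]
and define functions on \(\R\) by
\[
   F=2\sum_{n=1}^\infty w_T(n)\,v_n*v_n,
   \qquad
   H=2\sum_{n=1}^\infty w_T(n)\,v_n*\check v_n.
\]
Both series converge uniformly, and
\begin{equation}\label{eq:FH}
   F\ge\mathbf 1_{[1,T-1]},
   \qquad
   \abs H\le(\vartheta(T)-1)\mathbf 1_{(-1,1)},
   \qquad
   \lvert\widehat F\rvert\le\widehat H.
\end{equation}
\end{lemma}

\begin{proof}
Since \(\int v_n^2=1\), all the convolutions are bounded by \(1\) in absolute value. Also \(2\sum_{n\ge1}w_T(n)=\vartheta(T)-1\). This gives uniform convergence and \(\abs H\le\vartheta(T)-1\). The Fourier transforms of \(v_n*v_n\) and \(v_n*\check v_n\) are \(\widehat v_n^{\,2}\) and \(\abs{\widehat v_n}^2\). This gives the last inequality in \eqref{eq:FH}.

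The function \(H\) is even and vanishes outside \([-R,R]\). The function \(F\) vanishes outside \([0,T]\). Since \(v_n(R-x)=(-1)^{n+1}v_n(x)\), we have \(F(T-x)=F(x)\). It is therefore enough to study \(F\) and \(H\) on \([0,R]\).

Let \(0\le x\le R\) and \(\lambda=\pi n/R\). Then
\begin{align*}
   (v_n*v_n)(x)&=\frac2R\int_0^x\sin(\lambda t)\sin(\lambda(x-t))\dd t
   =\frac{\sin\lambda x}{\lambda R}-\frac xR\cos\lambda x,\\
   (v_n*\check v_n)(x)&=\frac2R\int_0^{R-x}\sin(\lambda t)\sin(\lambda(x+t))\dd t
   =\frac{\sin\lambda x}{\lambda R}+\Bigl(1-\frac xR\Bigr)\cos\lambda x.
\end{align*}
Multiply by \(2w_T(n)\) and sum. Since \(p_T(x)=1+2\sum_{n\ge1}w_T(n)\cos(\pi nx/R)\), we obtain
\[
   F(x)=\frac1R\int_0^x\{p_T(t)-p_T(x)\}\dd t,
   \qquad
   H(x)=F(x)+p_T(x)-1.
\]
By Lemma \ref{lem:circle}(b), \(p_T\) is non-increasing on \([0,R]\). Hence \(F\ge0\). If \(1\le x\le R\), then \(p_T(x)=0\) and \(\int_0^xp_T=\int_0^Rp_T=R\). Hence \(F(x)=1\) and \(H(x)=0\). This proves the first two inequalities in \eqref{eq:FH}.
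\end{proof}

\begin{lemma}\label{lem:square}
Let \((X,Y)\) be quadratic-form positive, let \(v:\R\to\R\) be continuous with compact support, and let \(a\in\R\). Then, for either sign,
\[
   \E\,(v*v)(a+X\pm Y)\le\E\,(v*\check v)(X-Y).
\]
\end{lemma}

\begin{proof}
For the plus sign, put \(u_t(x)=v(x+t)-v(a+x-t)\). Then
\[
   \int_\R u_t(x)u_t(y)\dd t=2(v*\check v)(x-y)-2(v*v)(a+x+y).
\]
For the minus sign, put \(u_t(x)=v(x+t)-v(a-x-t)\). Then
\[
   \int_\R u_t(x)u_t(y)\dd t=2(v*\check v)(x-y)-(v*v)(a+x-y)-(v*v)(a+y-x).
\]
In both cases \(\int\abs{u_t(x)u_t(y)}\dd t\le4\int v^2\), so Fubini's theorem applies. By \eqref{eq:positive}, the left-hand sides have non-negative expectation at \((x,y)=(X,Y)\). Since \(X-Y\) and \(Y-X\) have the same law, the lemma follows.
\end{proof}

\section{Main result}

\begin{theorem}\label{thm:main}
Let \((X,Y)\) be quadratic-form positive. For all \(\ell>1\), \(L>0\) and \(a\in\R\),
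\begin{align}
   \PP(\abs{X-Y}\le\ell)&\le\bigl(2\vartheta(\ell+1)-1\bigr)\,\PP(\abs{X-Y}\le1),\label{eq:main1}\\
   \PP(a\le X+Y\le a+L)&\le\bigl(\vartheta(L+2)-1\bigr)\,\PP(\abs{X-Y}\le1),\label{eq:main2}\\
   \sup_{b\in\R}\PP(b\le X-Y\le b+L)&\le\bigl(\vartheta(L+2)-1\bigr)\,\PP(\abs{X-Y}\le1).\label{eq:main3}
\end{align}
Each constant is optimal for every value of the parameters. It remains optimal among quadratic-form positive laws with finite support, and among those with a bounded density.
\end{theorem}

\begin{proof}
We first prove the inequalities, with the smaller quantity \(\PP(\abs{X-Y}<1)\) on the right.

Let \(L\ge0\) and \(a\in\R\). Choose a rational \(T\ge L+2\), and take \(F,H\) from Lemma \ref{lem:transfer}. Apply Lemma \ref{lem:square} to each \(v_n\) and sum with the non-negative weights \(2w_T(n)\). By \eqref{eq:FH},
\begin{align*}
   \PP(a\le X\pm Y\le a+L)&\le\E F(1-a+X\pm Y)\\
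   &\le\E H(X-Y)\le(\vartheta(T)-1)\,\PP(\abs{X-Y}<1).
\end{align*}
Let \(T\) decrease to \(L+2\). By Lemma \ref{lem:continuity},
\begin{equation}\label{eq:open1}
   \PP(a\le X\pm Y\le a+L)\le(\vartheta(L+2)-1)\,\PP(\abs{X-Y}<1).
\end{equation}
This gives \eqref{eq:main2} and \eqref{eq:main3}. For \(\ell\ge1\), use \eqref{eq:open1} with \(a=1\) and \(L=\ell-1\). Since \(X-Y\) is symmetric,
\begin{equation}\label{eq:open2}
\begin{split}
   \PP(\abs{X-Y}\le\ell)&=\PP(\abs{X-Y}<1)+2\,\PP(1\le X-Y\le\ell)\\
   &\le(2\vartheta(\ell+1)-1)\,\PP(\abs{X-Y}<1).
\end{split}
\end{equation}
This gives \eqref{eq:main1}.

We now prove optimality. Fix \(L>0\) and \(\kappa<\vartheta(L+2)-1\). We construct a bounded quadratic-form positive pair \((X_0,Y_0)\) with
\begin{equation}\label{eq:example}
   \PP(1<X_0-Y_0<L+1)>\kappa\,\PP(\abs{X_0-Y_0}\le1).
\end{equation}
By Lemma \ref{lem:continuity}, there is a rational \(T=N/q\in[2,L+2)\), in lowest terms, with \(\vartheta(T)-1>\kappa\). Since \((N-q)/q<L+1\), we can choose \(\delta>0\) with
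\[
   1<q\delta\le(N-q)\delta<L+1.
\]
Let \((X_0,Y_0)\) have the law \eqref{eq:toeplitz}, where \(f\) is the sequence \(\rho\) of Lemma \ref{lem:circle}(c). Almost surely, either \(X_0=Y_0\) or \(\abs{X_0-Y_0}\ge q\delta>1\). By \eqref{eq:toeplitz-limit},
\[
   \frac{\PP(q\delta\le X_0-Y_0\le(N-q)\delta)}{\PP(\abs{X_0-Y_0}\le1)}
   \longrightarrow\sum_{n=q}^{N-q}\rho(n)=\vartheta(T)-1
   \qquad(J\to\infty).
\]
So \eqref{eq:example} holds for large \(J\), with a finitely supported law.

To obtain a bounded density, add independent uniform variables on \([-\eta,\eta]\) to \(X_0\) and \(Y_0\). The new pair is quadratic-form positive by \eqref{eq:noise}. For small \(\eta>0\), the right-hand side of \eqref{eq:example} is unchanged and the left-hand side does not decrease.

Inequality \eqref{eq:example} shows that \eqref{eq:main3} is optimal. With \(L=\ell-1\), it gives
\[
   \PP(\abs{X_0-Y_0}\le\ell)>(1+2\kappa)\,\PP(\abs{X_0-Y_0}\le1),
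\]
so \eqref{eq:main1} is optimal as well.

It remains to treat \eqref{eq:main2}. Let \(\xi,\xi'\) be independent uniform signs, independent of \((X_0,Y_0)\), and put
\[
   X=\frac{a-1}2+\xi(B+X_0),\qquad Y=\frac{a-1}2+\xi'(B+Y_0).
\]
By \eqref{eq:noise}, this pair is quadratic-form positive. It has finite support, or a bounded density, when \((X_0,Y_0)\) does. Choose the constant \(B\) so large that \(\abs{X-Y}>1\) whenever \(\xi\ne\xi'\). Then
\[
   \PP(\abs{X-Y}\le1)=\tfrac12\,\PP(\abs{X_0-Y_0}\le1).
\]
When \(\xi\ne\xi'\), we have \(X+Y=a-1+\xi(X_0-Y_0)\). Hence
\[
   \PP(a\le X+Y\le a+L)\ge\tfrac12\,\PP(1<X_0-Y_0<L+1)>\kappa\,\PP(\abs{X-Y}\le1).
\]
This completes the proof.
\end{proof}

\begin{corollary}\label{cor:KS}
The quantities in \eqref{eq:GC} are
\[
   G(\ell)=2\vartheta(\ell+1)-1\quad(\ell>1),
   \qquad
   C(\ell)=\vartheta(2\ell+2)-1\quad(\ell>0).
\]
In particular, \(G(k)=2k+1\) for every integer \(k\ge2\), and the Konyagin--Shteinikov constant is \(G(2)=5\).
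\end{corollary}

\begin{proof}
Let \(f\) be continuous, non-negative and positive definite. By Bochner's theorem, \(f(x)=\int e^{-\ii tx}\sigma(\mathrm dt)\) for a finite positive measure \(\sigma\). Let \(L>0\), and let \(T\ge L+2\) be rational. By \eqref{eq:FH},
\[
   \int_a^{a+L}f\le\int_\R F(1-a+x)f(x)\dd x
   \le\int\lvert\widehat F\rvert\dd\sigma
   \le\int\widehat H\dd\sigma
   =\int_\R Hf\le(\vartheta(T)-1)\int_{-1}^1f.
\]
Let \(T\) decrease to \(L+2\). The choice \(L=2\ell\) gives the upper bound for \(C(\ell)\). Since \(f\) is even, the choice \(a=1\), \(L=\ell-1\) gives the upper bound for \(G(\ell)\).

For the lower bounds, take \(L,\kappa,\rho,\delta\) as in the proof of Theorem \ref{thm:main}, and put
\[
   f(x)=\sum_{n\in\Z}\rho(n)\Bigl(1-\frac{\abs{x-n\delta}}{\eta}\Bigr)_+.
\]
This function is continuous, non-negative and periodic. Its Fourier coefficients are non-negative multiples of those of \(\rho\), so it is positive definite. For small \(\eta>0\), we have \(\int_{-1}^1f=\eta\) and \(\int_1^{L+1}f>\kappa\eta\). Taking \(L=2\ell\) and \(L=\ell-1\) gives the two lower bounds.
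\end{proof}

The question was first studied for sequences. Here too the theorem gives the exact constant for symmetric sums, and now it is attained.

\begin{corollary}\label{cor:discrete}
Let \(M>n\ge0\) be integers. The best constant \(K(M,n)\) such that
\[
   \sum_{\abs j\le M}f(j)\le K(M,n)\sum_{\abs j\le n}f(j)
\]
for every positive definite \(f:\Z\to[0,\infty)\) is
\[
   K(M,n)=2\vartheta\Bigl(1+\frac{M}{n+1}\Bigr)-1.
\]
Equality holds for a non-zero periodic sequence. For each fixed integer \(\ell\ge2\),
\[
   2\ell+1-K(\ell n,n)\asymp n^{-(\ell-1)/(\ell+1)}\qquad(n\to\infty).
\]
In particular, \(5-K(2n,n)\asymp n^{-1/3}\).
\end{corollary}

\begin{proof}
Apply \eqref{eq:open2}, with \(\ell=M/(n+1)\), to the law \eqref{eq:toeplitz} with \(\delta=1/(n+1)\). Letting \(J\to\infty\) gives the inequality. For equality, write \(1+M/(n+1)=N/q\) in lowest terms and put \(d=(n+1)/q\). Define \(f(dj)=\rho(j)\), and let \(f=0\) outside \(d\Z\). This sequence is positive definite. By Lemma \ref{lem:circle}(c), the two sums are \(2\vartheta(N/q)-1\) and \(1\).

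For the asymptotic statement, put \(k=\ell+1\ge3\). Then \(K(\ell n,n)=2\vartheta(k-\ell/(n+1))-1\). Since \(\vartheta\) is monotone, it is enough to show that
\begin{equation}\label{eq:cusp}
   k-\vartheta(k-1/q)\asymp q^{2/k-1}
\end{equation}
for large integers \(q\). All implied constants below depend only on \(k\).

Use Lemma \ref{lem:circle} with \(N=kq-1\) and \(m=k\), and write \(S(x)=\sin(\pi x/N)\). For \(1\le j\le q/2\),
\[
   \frac{c_j}{c_{j-1}}=\cos\frac{2\pi}N-\sin\frac{2\pi}N\cot\frac{\pi kj}N=1-\frac2{kj}+O(1/q).
\]
Hence \(c_j\asymp(j+1)^{-2/k}\) for \(0\le j\le q/2\).

Put \(\tau_j=c_{q-1-j}/c_j\), so that \(\tau_j\tau_{q-1-j}=1\). For \(1\le j<q\),
\[
   \frac{\tau_j}{\tau_{j-1}}=\frac{S(kj-1)S(kj)}{S(kj+1)S(kj-2)}
   =1+\frac{S(1)S(2)}{S(kj+1)S(kj-2)}.
\]
The last fraction is positive, and it is of order \(j^{-2}\) for \(j\le q/2\). Thus \(\tau_j\) is increasing, \(\tau_j<1\) for \(j<(q-1)/2\), and \(\tau_{\lfloor q/2\rfloor}\ge1\). Multiplying the ratios from \(j+1\) to \(\lfloor q/2\rfloor\) gives
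\[
   0<1-\tau_j=O\Bigl(\frac1{j+1}\Bigr),\qquad 0\le j<\frac{q-1}2.
\]
Moreover, \(1-\tau_0\ge1-\tau_0/\tau_1\) is bounded away from zero. Therefore
\[
   A:=\sum_{j=0}^{q-1}c_j\asymp q^{1-2/k}
\]
and
\[
   D:=\sum_{j=0}^{q-1}(q-1-2j)c_j=\sum_{0\le j<(q-1)/2}(q-1-2j)c_j(1-\tau_j)\asymp q.
\]
By \eqref{eq:finite},
\[
   k-\vartheta(k-1/q)=k-\frac{(kq-1)A}{qA+D}=\frac{A+kD}{qA+D},
\]
and \eqref{eq:cusp} follows.
\end{proof}

\begin{remark}
Since \(\vartheta\) is strictly increasing and fixes the integers,
\[
   2\vartheta(\ell+1)-1>2\lceil\ell\rceil-1\quad(\ell>1),
   \qquad
   \vartheta(2\ell+2)-1>\lceil2\ell\rceil\quad(\ell>0).
\]
So \eqref{eq:AY} and \eqref{eq:DLL} fail under quadratic-form positivity at every \(\ell\) in these ranges. They do hold for the Cauchy-kernel laws of Zhuang and Hu that motivated \citet{Pang2026}. Those laws are mixtures of i.i.d.\ laws, because
\[
   \frac{d(x)d(y)}{c(x)+c(y)}=\int_0^\infty d(x)e^{-tc(x)}\,d(y)e^{-tc(y)}\dd t.
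\]
\end{remark}

\begin{remark}
Definition \eqref{eq:positive} and Lemma \ref{lem:square} apply without change in \(\R^d\). Tensor products of the functions in Lemma \ref{lem:transfer} then give, for a box \(I\) with sides of lengths \(L_1,\dots,L_d>0\) parallel to the axes,
\[
   \PP(X\pm Y\in I)\le\prod_{j=1}^d\bigl(\vartheta(L_j+2)-1\bigr)\,\PP(\lVert X-Y\rVert_\infty\le1).
\]
Kronecker products of the finitely supported examples in Theorem \ref{thm:main} show that, for the plus sign, the constant is optimal for every such box. They also show that the constant \((2k+1)^d\) is optimal for the minus sign and \(I=[-k,k]^d\), where \(k\ge2\) is an integer.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Alon and Yuster(1995)]{AlonYuster1995}
N.~Alon and R.~Yuster. The 123 theorem and its extensions. \emph{J. Combin. Theory Ser. A} 72 (1995), 322--331.

\bibitem[Bachoc et~al.(2013)]{BPT2013}
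C.~Bachoc, A.~P\^echer and A.~Thi\'ery. On the theta number of powers of cycle graphs. \emph{Combinatorica} 33 (2013), 297--317.

\bibitem[Bohman(1960)]{Bohman1960}
H.~Bohman. Approximate Fourier analysis of distribution functions. \emph{Ark. Mat.} 4 (1960), 99--157.

\bibitem[Buja et~al.(1994)]{BLRS1994}
A.~Buja, B.~F. Logan, J.~A. Reeds and L.~A. Shepp. Inequalities and positive-definite functions arising from a problem in multidimensional scaling. \emph{Ann. Statist.} 22 (1994), 406--438.

\bibitem[Dong et~al.(2015)]{DongLiLi2015}
Z.~Dong, J.~Li and W.~V. Li. A note on distribution-free symmetrization inequalities. \emph{J. Theoret. Probab.} 28 (2015), 958--967.

\bibitem[Efimov et~al.(2017)]{EGR2017}
A.~Efimov, M.~Ga\'al and Sz.~Gy. R\'ev\'esz. On integral estimates of non-negative positive definite functions. \emph{Bull. Aust. Math. Soc.} 96 (2017), 117--125. arXiv:1612.00235.

\bibitem[Ga\'al and R\'ev\'esz(2022)]{GaalRevesz2022}
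M.~Ga\'al and Sz.~Gy. R\'ev\'esz. Integral comparisons of nonnegative positive definite functions on LCA groups. \emph{Math. Z.} 302 (2022).

\bibitem[Gorbachev(2015)]{Gorbachev2015}
D.~V. Gorbachev. Certain inequalities for discrete, nonnegative, positive definite functions (in Russian). \emph{Izv. Tul. Gos. Univ. Estestv. Nauki} (2015), no.~2.

\bibitem[Gorbachev and Manoshina(2004)]{GorbachevManoshina2004}
D.~V. Gorbachev and A.~S. Manoshina. Tur\'an extremal problem for periodic functions with small support and its applications. \emph{Math. Notes} 76 (2004), 640--652.

\bibitem[Gorbachev and Tikhonov(2019)]{GorbachevTikhonov2019}
D.~Gorbachev and S.~Tikhonov. Doubling condition at the origin for non-negative positive definite functions. \emph{Proc. Amer. Math. Soc.} 147 (2019), 609--618.

\bibitem[Ivanov(2006)]{Ivanov2006}
V.~I. Ivanov. On the Tur\'an and Delsarte problems for periodic positive definite functions. \emph{Math. Notes} 80 (2006), 875--880.

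\bibitem[Ivanov and Rudomazina(2005)]{IvanovRudomazina2005}
V.~I. Ivanov and Yu.~D. Rudomazina. On the Tur\'an problem for periodic functions with nonnegative Fourier coefficients and small support. \emph{Math. Notes} 77 (2005), 870--875.

\bibitem[Li and Madiman(2019)]{LiMadiman2019}
J.~Li and M.~Madiman. A combinatorial approach to small ball inequalities for sums and differences. \emph{Combin. Probab. Comput.} 28 (2019), 100--129. arXiv:1601.03927.

\bibitem[Logan(1988)]{Logan1988}
B.~F. Logan. An interference problem for exponentials. \emph{Michigan Math. J.} 35 (1988), 369--393.

\bibitem[Montgomery(1994)]{Montgomery1994}
H.~L. Montgomery. \emph{Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis}. CBMS Regional Conference Series in Mathematics 84, American Mathematical Society, 1994.

\bibitem[Pang(2026)]{Pang2026}
Z.~Pang. Absolute moment inequalities under quadratic-form positivity. arXiv preprint, May 2026.

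\bibitem[Shaked(1979)]{Shaked1979}
M.~Shaked. Some concepts of positive dependence for bivariate interchangeable distributions. \emph{Ann. Inst. Statist. Math.} 31 (1979), 67--84.

\bibitem[Siegmund-Schultze and von Weizs\"acker(2007)]{SSW2007}
R.~Siegmund-Schultze and H.~von Weizs\"acker. Level crossing probabilities I: One-dimensional random walks and symmetrization. \emph{Adv. Math.} 208 (2007), 672--679.

\bibitem[Stechkin(1972)]{Stechkin1972}
S.~B. Stechkin. An extremal problem for trigonometric series with nonnegative coefficients (in Russian). \emph{Acta Math. Acad. Sci. Hungar.} 23 (1972), 289--291.

\end{thebibliography}

\end{document}
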